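\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\Eg}{\mathbb{E}^{\bg}}
\newcommand{\Pg}{\mathbb{P}^{\bg}}

\title{\LARGE \bf A Short Proof of the Structural Theorem for Two Agents\\ with Nested Accessible Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
In this paper, we give a short proof of the theorem of Dave, Venkatesh, and Malikopoulos on two agents with nested accessible information. The theorem states that an optimal strategy needs only two beliefs and the private information of the second agent. As in their analysis, the horizon and all sets are finite, the noises are independent, and the memories and shared data are updated only from the latest observations and actions and from that private information. We freeze the past, regard the whole future behavior of each agent as one decision, and solve the resulting static problem by two finite minimizations. Repeating this step forward in time proves the theorem, without belief updates, dynamic programming, or any result from centralized control. The dynamic program then follows as a corollary.
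\end{abstract}

\section{Introduction} \label{section:introduction}

In decentralized stochastic control, several agents share one cost but base their actions on different data. How hard such a problem is depends on its \textit{information structure}, that is, on who knows what and when \cite{mahajan2012}. Since the data accumulate, a basic task is to find statistics that can replace them without raising the optimal cost. A lone agent with perfect recall can use the conditional distribution of the state \cite{kumar1986}. In a team, an agent must also account for what the others know.

The usual route to such statistics is a reduction to a centralized problem. The common information approach \cite{nayyar2013} introduces a coordinator who sees the shared data and prescribes how private data are to be used. When the private data grow with time, they are compressed first, either by a person-by-person argument \cite{nayyar2009} or by verifying conditions for sufficient private information \cite{tavafoghi2018}. Teams with one-sided \cite{xie2020} or hierarchical \cite{peralez2024} sharing have likewise been recast as Markov decision processes for a central planner. These derivations rest on recursive updates of beliefs and on dynamic programming (DP).

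Dave, Venkatesh, and Malikopoulos \cite{dave2021} studied two agents with \textit{nested accessible information}, where agent $1$ can read a part of the memory of agent $2$. Their main result \cite[Theorem 2]{dave2021} gives an optimal strategy of the form
\begin{equation} \label{eq_form}
U_t^1 = g_t^{*1}(\Pi_t^1,\Pi_t^2), \qquad U_t^2 = g_t^{*2}(L_t^2,\Pi_t^2).
\end{equation}
Here, $L_t^2$ is the private information of agent $2$, $\Pi_t^1$ is the belief of agent $1$ on the state and $L_t^2$, and $\Pi_t^2$ is a shared belief on the state, $L_t^2$, and $\Pi_t^1$. Their proof builds two auxiliary centralized problems. For each one, it needs an equivalence with the team problem, a strategy-independent Markovian belief update, a representation of the cost, and the structural theorem for partially observed centralized control.

Our contribution is a direct proof of this result (Theorem \ref{thm_main}) for the same finite model, under the update condition \eqref{eq_update} that is also used in \cite{dave2021}. The proof consists of one conditional expectation (Lemma \ref{lem_cost}), two minimizations over finite sets (Lemma \ref{lem_bound}), and a forward pass through time. It never relates a belief at time $t$ to a belief at time $t+1$, and it invokes no outside result.

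The ingredients have precedents. The plans that we use are policy trees, and their costs are the linear functions of the belief that appear in \cite{smallwood1973} and, for several agents, in \cite{hansen2004}. Discarding irrelevant data by pointwise minimization is due to Blackwell \cite{blackwell1964}, and Witsenhausen \cite{witsenhausen1979} proved structural results by modifying a given design stage by stage. Oliehoek, Spaan, and Vlassis \cite{oliehoek2008} construct optimal history-dependent strategies in a forward sweep. Closest to Lemma \ref{lem_bound} are \cite{xie2020,peralez2024}, where nested information is used to optimize one agent at a time within a single stage of a DP. We apply that nested optimization to entire plans and repeat it forward in time. We are not aware of an earlier proof of \eqref{eq_form} along these lines.

Section \ref{section:problem} states the model. Section \ref{section:analysis} proves the theorem and then recovers the DP. Section \ref{section:update} shows why the update condition is needed, and Section \ref{section:conclusions} concludes.

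\section{Problem Formulation} \label{section:problem}

We follow the notation of \cite{dave2021}. At each time $t=0,\dots,T$, agent $k=1,2$ takes an action $U_t^k$. The state $X_t$ and the observations $Y_t^k$ obey
\begin{equation} \label{eq_dynamics}
X_{t+1}=f_t(X_t,U_t^{1:2},W_t), \quad Y_t^k=h_t^k(X_t,V_t^k).
\end{equation}
The initial state $X_0$ and all the noises $W_t$, $V_t^k$ are mutually independent, with known distributions. Each of these variables ranges over a finite set, denoted by the matching calligraphic letter. A set of such variables is identified with the tuple of its members and ranges over the product of their sets.

\begin{definition}
The \textit{memory} of agent $k$ is a prescribed set of variables $M_t^k\subseteq\{Y_{0:t}^{1:2},U_{0:t-1}^{1:2}\}$, with $M_t^k\subseteq M_{t+1}^k$. The memory of agent $2$ splits into the \textit{accessible information} $A_t^2:=M_t^2\cap M_t^1$ and the \textit{private information} $L_t^2:=M_t^2\setminus M_t^1$. The \textit{new information} at time $t+1$ is $Z_{t+1}^1:=M_{t+1}^1\setminus M_t^1$ and $Z_{t+1}^2:=A_{t+1}^2\setminus A_t^2$.
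\end{definition}

For all $t<T$, these sets satisfy the \textit{update condition}
\begin{equation} \label{eq_update}
Z_{t+1}^1\cup Z_{t+1}^2\cup L_{t+1}^2\subseteq L_t^2\cup\{Y_{t+1}^{1:2},U_t^{1:2}\}.
\end{equation}

\begin{remark}
In \cite{dave2021}, the restriction on $Z_{t+1}^2$ is part of the problem formulation. The restrictions on $Z_{t+1}^1$ and $L_{t+1}^2$ are used there implicitly to construct the auxiliary centralized problems, and are stated as a property of the information structure in the proof of \cite[Lemma 6]{dave2021}. They hold automatically when each agent records their own observations and actions. Without them, the form \eqref{eq_form} need not be optimal (Section \ref{section:update}).
\end{remark}

A \textit{control strategy} $\bg=(g_0,\dots,g_T)$ consists of pairs $g_t=(g_t^1,g_t^2)$ of control laws $g_t^k:\mathcal{M}_t^k\to\mathcal{U}_t^k$, which set $U_t^k=g_t^k(M_t^k)$. Given cost functions $c_0,\dots,c_T$, we write
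\begin{equation*}
R_t:=\sum_{r=t}^T c_r(X_r,U_r^{1:2})
\end{equation*}
for the cost incurred from time $t$ onward.

\begin{problem} \label{problem_team}
Minimize $\mathcal{J}(\bg):=\Eg[R_0]$ over all control strategies $\bg$.
\end{problem}

There are finitely many control strategies, so the minimum is attained.

\section{Analysis Using Plans} \label{section:analysis}

Let $S_t:=(X_t,L_t^2)$ and $N_t:=(W_t,V_{t+1}^{1:2})$. We use two consequences of the model. First, $X_{t+1}$ and $Y_{t+1}^{1:2}$ are functions of $(X_t,U_t^{1:2},N_t)$ by \eqref{eq_dynamics}. Hence \eqref{eq_update} gives a function $F_t$, the same for all strategies, such that
\begin{equation} \label{eq_F}
(S_{t+1},Z_{t+1}^1,Z_{t+1}^2)=F_t(S_t,U_t^{1:2},N_t).
\end{equation}
Second, the system is \textit{causal}: the laws $g_{0:t-1}$ alone express $(S_t,M_t^1)$ as a function of $(X_0,V_0^{1:2},N_{0:t-1})$. Thus, $(S_t,M_t^1)$ is independent of $N_{t:T-1}$, and its distribution does not depend on $g_{t:T}$.

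\subsection{Analysis for Agent 1} \label{subsection:agent_1}

We begin by computing the remaining cost as agent $1$ sees it at time $t$. For $r\geq t$, the memories split into disjoint parts as
\begin{equation} \label{eq_split}
M_r^1=(M_t^1,Z_{t+1:r}^1), \quad M_r^2=(A_t^2,Z_{t+1:r}^2,L_r^2).
\end{equation}
A plan is what is left of an agent's laws once the first part is fixed.

\begin{definition}
A \textit{plan} for agent $k$ at time $t$ is a tuple of maps $b^k=(b^k[t],\dots,b^k[T])$ which selects the actions at times $r=t,\dots,T$ as
\begin{equation} \label{eq_plan}
U_r^1=b^1[r](Z_{t+1:r}^1), \quad U_r^2=b^2[r](Z_{t+1:r}^2,L_r^2).
\end{equation}
The finite set of all such plans is $\mathcal{B}_t^k$. The first entry $b^1[t]$ is an element of $\mathcal{U}_t^1$, and $b^2[t]$ is a map $\mathcal{L}_t^2\to\mathcal{U}_t^2$.
\end{definition}

By \eqref{eq_split}, \emph{choosing the laws $g_{t:T}$ is the same as choosing a plan $B_t^1\in\mathcal{B}_t^1$ as a function of $M_t^1$ and a plan $B_t^2\in\mathcal{B}_t^2$ as a function of $A_t^2$.} The correspondence is $B_t^1[r]=g_r^1(M_t^1,\cdot)$ and $B_t^2[r]=g_r^2(A_t^2,\cdot)$.

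Starting from $S_t=s$ and applying \eqref{eq_plan} and \eqref{eq_F} alternately, we obtain $R_t$ as a function of $(s,b^1,b^2,N_{t:T-1})$. Let $C_t(s,b^1,b^2)$ be its mean over $N_{t:T-1}$, and for a distribution $\pi^1\in\Delta(\mathcal{S}_t)$, let
\begin{equation*}
C_t(\pi^1,b^1,b^2):=\sum_{s}\pi^1(s)\,C_t(s,b^1,b^2).
\end{equation*}
No strategy enters the definition of $C_t$. The \textit{information state} of agent $1$ is
\begin{equation*}
\Pi_t^1:=\Pg(S_t\mid M_t^1).
\end{equation*}
Throughout, a distribution conditioned on an event of probability zero is taken to be a fixed point mass, and relations involving conditional expectations hold almost surely.

\begin{lemma} \label{lem_cost}
For every control strategy $\bg$ and every $t$,
\begin{equation*}
\Eg[R_t\mid M_t^1]=C_t(\Pi_t^1,B_t^1,B_t^2).
\end{equation*}
\end{lemma}

\begin{proof}
Both plans are functions of $M_t^1$, because $A_t^2\subseteq M_t^1$. Since $N_{t:T-1}$ is independent of $(S_t,M_t^1)$, we have $\Eg[R_t\mid S_t,M_t^1]=C_t(S_t,B_t^1,B_t^2)$. Averaging over $S_t$ given $M_t^1$ yields the claim.
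\end{proof}

The best that agent $1$ can do against a plan $b^2$ is therefore
\begin{equation} \label{eq_D}
D_t(\pi^1,b^2):=\min_{b^1\in\mathcal{B}_t^1}C_t(\pi^1,b^1,b^2).
\end{equation}
Let $\phi_t^1(\pi^1,b^2)$ be the first minimizer in a fixed ordering of $\mathcal{B}_t^1$.

\subsection{Analysis for Agent 2} \label{subsection:agent_2}

The plan of agent $2$ must be chosen from $A_t^2$, without knowledge of $\Pi_t^1$. The \textit{information state} of agent $2$ is
\begin{equation*}
\Pi_t^2:=\Pg(S_t,\Pi_t^1\mid A_t^2).
\end{equation*}
It has finite support because $M_t^1$ takes finitely many values. By causality, \emph{the maps $M_t^1\mapsto\Pi_t^1$ and $A_t^2\mapsto\Pi_t^2$ depend on $\bg$ only through $g_{0:t-1}$.}

For a finitely supported distribution $\pi^2$ on $\mathcal{S}_t\times\Delta(\mathcal{S}_t)$, let
\begin{equation} \label{eq_J}
J_t(\pi^2):=\min_{b^2\in\mathcal{B}_t^2}\sum_{s,\pi^1}\pi^2(s,\pi^1)\,D_t(\pi^1,b^2),
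\end{equation}
and let $\phi_t^2(\pi^2)$ be the first minimizer in a fixed ordering of $\mathcal{B}_t^2$.

\begin{lemma} \label{lem_bound}
For every control strategy $\bg$ and every $t$, we have $\Eg[R_t\mid A_t^2]\geq J_t(\Pi_t^2)$. Equality holds if
\begin{equation} \label{eq_replan}
B_t^2=\phi_t^2(\Pi_t^2), \qquad B_t^1=\phi_t^1(\Pi_t^1,B_t^2).
\end{equation}
\end{lemma}

\begin{proof}
Since $A_t^2\subseteq M_t^1$ and $B_t^2$ is a function of $A_t^2$, Lemma \ref{lem_cost} gives
\begin{align*}
\Eg[R_t\mid A_t^2]&=\Eg[C_t(\Pi_t^1,B_t^1,B_t^2)\mid A_t^2]\\
&\geq\Eg[D_t(\Pi_t^1,B_t^2)\mid A_t^2]\\
&=\sum_{s,\pi^1}\Pi_t^2(s,\pi^1)\,D_t(\pi^1,B_t^2)\geq J_t(\Pi_t^2).
\end{align*}
Under \eqref{eq_replan}, both inequalities are equalities.
\end{proof}

To state the theorem as it appears in \cite{dave2021}, we need one more term.

\begin{definition}
A \textit{prescription strategy} chooses, as functions of $A_t^2$, two \textit{prescriptions} $\Gamma_t^1:\Delta(\mathcal{S}_t)\to\mathcal{U}_t^1$ and $\Gamma_t^2:\mathcal{L}_t^2\to\mathcal{U}_t^2$ at each $t$, and sets
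\begin{equation} \label{eq_prescription}
U_t^1=\Gamma_t^1(\Pi_t^1), \qquad U_t^2=\Gamma_t^2(L_t^2).
\end{equation}
\end{definition}

By causality, \eqref{eq_prescription} defines $g_0,g_1,\dots,g_T$ in turn, so each prescription strategy is a control strategy. In \cite{dave2021}, the information states are also conditioned on past prescriptions. This changes nothing, since those are functions of $A_t^2$. The next problem is \cite[Problem 3]{dave2021}.

\begin{problem} \label{problem_prescription}
Minimize $\mathcal{J}$ over all prescription strategies.
\end{problem}

Our prescriptions are the first entries of the minimizing plans:
\begin{equation} \label{eq_psi}
\begin{aligned}
\psi_t^{*1}(\pi^2)(\pi^1)&:=\phi_t^1\big(\pi^1,\phi_t^2(\pi^2)\big)[t],\\
\psi_t^{*2}(\pi^2)&:=\phi_t^2(\pi^2)[t].
\end{aligned}
\end{equation}

\begin{theorem} \label{thm_main}
In the model of Section \ref{section:problem}, the prescription strategy
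\begin{equation} \label{eq_main}
\Gamma_t^k=\psi_t^{*k}(\Pi_t^2), \quad k=1,2, \quad t=0,\dots,T,
\end{equation}
solves both Problem \ref{problem_team} and Problem \ref{problem_prescription}. In particular, Problem \ref{problem_team} has a solution of the form \eqref{eq_form}.
\end{theorem}

\begin{proof}
Start with a solution $\bg$ of Problem \ref{problem_team}. For $t=0,1,\dots,T$, in this order, keep the current laws $g_{0:t-1}$ and replace $g_{t:T}$ by the laws whose plans are given by \eqref{eq_replan}. This is a valid choice: the kept laws determine $\Pi_t^1$ and $\Pi_t^2$, the new $B_t^2$ is a function of $A_t^2$, and the new $B_t^1$ is a function of $M_t^1$.

Step $t$ changes neither the expected cost before time $t$ nor the number $\Eg[J_t(\Pi_t^2)]$. By Lemma \ref{lem_bound}, $\Eg[R_t]$ is at least this number before the step and equals it afterward. Hence the strategy remains optimal.

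After step $t$, the actions at time $t$ satisfy \eqref{eq_prescription} with $\Gamma_t^k=\psi_t^{*k}(\Pi_t^2)$. Later steps keep $g_{0:t}$, so they alter neither these actions nor $\Pi_t^1$ and $\Pi_t^2$. The final strategy therefore satisfies \eqref{eq_main} at all times and solves Problem \ref{problem_team}. It is a prescription strategy because $\Pi_t^2$ is a function of $A_t^2$. Being optimal among all control strategies, it also solves Problem \ref{problem_prescription}.
\end{proof}

\begin{remark}
The direction of the pass matters. Changing $g_t$ may change later information states, so a backward pass could destroy the structure already obtained. In the forward pass, step $t$ leaves later laws that still depend on old data, but those laws are overwritten by the steps that follow.
\end{remark}

\begin{remark}
The same pass gives the person-by-person result \cite[Theorem 1]{dave2021}, which we did not need. Fix all laws of agent $2$, start from a best response of agent $1$, and at step $t$ replace only $B_t^1$, by $\phi_t^1(\Pi_t^1,B_t^2)$. By Lemma \ref{lem_cost}, the cost never rises. At the end, each $U_t^1$ is a function of $(\Pi_t^1,A_t^2)$.
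\end{remark}

\subsection{Dynamic Programming Decomposition} \label{subsection:DP}

The proof of Theorem \ref{thm_main} is complete. For use in computation, we now recover the belief updates and the DP of \cite{dave2021}. We set $R_{T+1}:=0$ and $J_{T+1}:=0$.

\begin{lemma} \label{lem_update}
There are functions $\tilde f_t^1$, $\tilde f_t^2$ for $t<T$, and $Q_t$ for $t\leq T$, which do not depend on the strategy and have the following property. If the actions of $\bg$ at time $t$ satisfy \eqref{eq_prescription} for prescriptions that are functions of $A_t^2$, then almost surely
\begin{gather*}
\Pi_{t+1}^1=\tilde f_t^1(\Pi_t^1,U_t^1,\Gamma_t^2,Z_{t+1}^1),\\
\Pi_{t+1}^2=\tilde f_t^2(\Pi_t^2,\Gamma_t^{1:2},Z_{t+1}^2),\\
\Eg[c_t(X_t,U_t^{1:2})+J_{t+1}(\Pi_{t+1}^2)\mid A_t^2]=Q_t(\Pi_t^2,\Gamma_t^{1:2}).
\end{gather*}
\end{lemma}

\begin{proof}
Given $M_t^1$, the pair $(U_t^1,\Gamma_t^2)$ is fixed, $S_t$ has distribution $\Pi_t^1$, and $N_t$ is independent of $S_t$ with its prior distribution. By \eqref{eq_F} and $U_t^2=\Gamma_t^2(L_t^2)$, the conditional distribution of $(S_{t+1},Z_{t+1}^1)$ is then determined by $(\Pi_t^1,U_t^1,\Gamma_t^2)$. Conditioning it on $Z_{t+1}^1$ gives $\Pi_{t+1}^1$ and defines $\tilde f_t^1$.

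It follows that $(S_{t+1},\Pi_{t+1}^1,Z_{t+1}^2)$ is a fixed function of $(S_t,\Pi_t^1,\Gamma_t^{1:2},N_t)$. Given $A_t^2$, the prescriptions are fixed, $(S_t,\Pi_t^1)$ has distribution $\Pi_t^2$, and $N_t$ is again independent. So the conditional distribution of this triple is determined by $(\Pi_t^2,\Gamma_t^{1:2})$. Conditioning it on $Z_{t+1}^2$ gives $\Pi_{t+1}^2$ and defines $\tilde f_t^2$.

Finally, $(\Pi_t^2,\Gamma_t^{1:2})$ determines the distributions given $A_t^2$ of $(X_t,U_t^{1:2})$ and, for $t<T$, of $Z_{t+1}^2$ and hence of $\Pi_{t+1}^2$. This defines $Q_t$.
\end{proof}

\begin{corollary} \label{cor_DP}
If $\Pi_t^2=\pi^2$ has positive probability under some control strategy, then
\begin{equation} \label{eq_DP}
J_t(\pi^2)=\min_{\gamma^{1:2}}Q_t(\pi^2,\gamma^{1:2}),
\end{equation}
where $\gamma^{1:2}$ ranges over pairs of prescriptions. Every prescription strategy that selects a minimizer of $Q_t(\Pi_t^2,\cdot)$ at each $t$ solves Problem \ref{problem_team}.
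\end{corollary}

\begin{proof}
Fix laws $g_{0:t-1}$ and a value $a$ of $A_t^2$ of positive probability at which $\Pi_t^2=\pi^2$. First, continue with any pair $\gamma^{1:2}$ at time $t$ and with the plans \eqref{eq_replan} for time $t+1$. Lemma \ref{lem_bound} at times $t+1$ and $t$ gives
\begin{equation*}
Q_t(\pi^2,\gamma^{1:2})=\Eg[R_t\mid a]\geq J_t(\pi^2).
\end{equation*}
Second, continue instead with the plans \eqref{eq_replan} for time $t$, which apply $\gamma^{*k}:=\psi_t^{*k}(\pi^2)$ at $a$. Lemma \ref{lem_bound} at times $t$ and $t+1$ gives
\begin{equation*}
J_t(\pi^2)=\Eg[R_t\mid a]\geq Q_t(\pi^2,\gamma^{*1},\gamma^{*2}).
\end{equation*}
This proves \eqref{eq_DP}. If a strategy always selects minimizers, its expected cost at time $t$ is $\Eg[J_t(\Pi_t^2)-J_{t+1}(\Pi_{t+1}^2)]$. These terms sum to $\Eg[J_0(\Pi_0^2)]$, which is the same for all strategies and is a lower bound on $\mathcal{J}$ by Lemma \ref{lem_bound}.
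\end{proof}

\begin{remark}
Equations \eqref{eq_D} and \eqref{eq_J} thus solve the DP explicitly at every reachable information state. They are not meant as an algorithm, since the number of plans can be doubly exponential in $T-t$.
\end{remark}

\section{Role of the Update Condition} \label{section:update}

In this section, we show that the restriction on $Z_{t+1}^2$ in \eqref{eq_update} is not enough by itself. Let $T=2$, and give agent $2$ an empty memory and a single action, so that $Z_t^2=\emptyset$. For independent fair bits $\xi$ and $\eta$, let
\begin{gather*}
X_0=(\xi,\eta), \quad X_1=\xi, \quad X_2=(\xi,U_1^1),\\
Y_0^1=\eta, \quad Y_0^2=\xi\eta, \quad Y_2^1=\xi U_1^1,
\end{gather*}
and let all other observations be constant. Agent $1$ has a single action at time $0$ and actions in $\{0,1\}$ afterward, with memories $M_0^1=M_1^1=\{Y_0^1\}$ and $M_2^1=\{Y_0^1,Y_0^2,U_1^1,Y_2^1\}$. The costs are $c_0=0$, $c_1=U_1^1/4$, and $c_2=|U_2^1-\xi|$.

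Choosing $U_1^1=1-\eta$ always reveals $\xi$ by time $2$, for an expected total cost of $1/8$. However, $\Pi_1^1$ and $\Pi_1^2$ are constant, so $U_1^1$ is constant under any strategy of the form \eqref{eq_form}. If $U_1^1=1$, the cost is at least $1/4$. If $U_1^1=0$, agent $1$ learns nothing about $\xi$ when $\eta=0$, and the expected cost is again at least $1/4$. Hence no strategy of the form \eqref{eq_form} solves Problem \ref{problem_team}.

\begin{remark}
The cause is that $Y_0^2$ lies in neither memory until time $2$. Such late data can be handled by enlarging $S_t$. Assume only $Z_{t+1}^2\subseteq Z_{t+1}^1$ in place of \eqref{eq_update}, and let $E_t$ consist of the variables in $\{Y_{0:t}^{1:2},U_{0:t-1}^{1:2}\}$ that lie in $M_T^1\cup M_T^2$ but not in $M_t^1\cup M_t^2$. Every member of $Z_{t+1}^1\cup L_{t+1}^2\cup E_{t+1}$ lies in $M_T^1\cup M_T^2$ and outside $M_t^1$, and hence in $L_t^2\cup E_t\cup\{Y_{t+1}^{1:2},U_t^{1:2}\}$. So \eqref{eq_F} holds for $S_t:=(X_t,L_t^2,E_t)$. We used \eqref{eq_update} only to obtain \eqref{eq_F}, so Theorem \ref{thm_main} remains true when both information states are defined with this $S_t$.
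\end{remark}

\section{Conclusions} \label{section:conclusions}

We gave an elementary proof of the structural theorem of \cite{dave2021} for two agents with nested accessible information, with finite sets, a finite horizon, and the update condition \eqref{eq_update}. Once the past laws are fixed, the best future plans depend only on the two information states, and choosing them afresh at each time yields the structural form. The belief updates and the DP are needed only for computation. A natural next question is whether small subsets of plans give useful approximations of the optimal prescriptions.

\end{document}
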